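\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\Sspec}{S_{\mathrm{spec}}}
\newcommand{\AD}{\mathcal{AD}}

\begin{document}

\title{Assured Neural Network Architectures for Nonlinear Control: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Ferlez and Shoukry on the size of a Rectified Linear Unit (ReLU) Neural Network (NN) that suffices to control a nonlinear system. The theorem gives an explicit Two-Level Lattice (TLL) architecture that can meet a specification whenever some controller with a known Lipschitz bound meets it robustly. The original proof interpolates that controller on a triangulation, and then converts the interpolant to a network by a general representation theorem. We write the network down instead: in the max-norm, the classical McShane--Whitney envelope of finitely many samples is already a TLL. The whole proof consists of this formula, Gr\"onwall's inequality and a one-line count. It also removes a factor of $n!$ from the size bound and weakens the hypotheses.
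\end{abstract}

\section{Introduction}

The architecture of a NN controller is chosen before its weights are trained. If the closed loop must satisfy a formal specification, then a poor choice can leave the training algorithm with no acceptable weights to find. An architecture is called \emph{assured} when acceptable weights are guaranteed to exist. The main theorem of Ferlez and Shoukry \cite[Theorem 2]{FS} produces an assured architecture from three assumptions:
\begin{enumerate}[{\itshape (i)}]
\item the dynamics have known Lipschitz constants;
\item some unknown controller $\Psi$, with Lipschitz constant at most $K$, meets the specification robustly; and
\item $\Psi$ keeps a compact set of states invariant and steers away from its boundary.
\end{enumerate}

Most of the proof in \cite{FS} is spent approximating $\Psi$. A grid is placed in the state set, values are assigned to cube corners outside that set, and each cube is cut into $n!$ simplexes. The resulting interpolant is shown to be continuous across faces, and its error and Lipschitz constant are estimated. Finally, a representation theorem for continuous piecewise affine functions rewrites it as a TLL, i.e.\ as a maximum of minima of affine functions.

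All of these steps can be omitted. For a finite set $P\subset\R^n$, approximate the $j^{\text{th}}$ component of $\Psi$ by
\begin{equation}\label{eq:envelope}
\Upsilon_j(x)\triangleq\max_{p\in P}\big(\Psi_j(p)-K\|x-p\|\big).
\end{equation}
The negative of the max-norm is a minimum of $2n$ linear functions, so \emph{\eqref{eq:envelope} is a TLL as it stands}. Its size and Lipschitz constant can be read off the formula, and its error bound is just the Lipschitz inequality for $\Psi$.

This observation yields two contributions.
\begin{enumerate}[{\itshape I.}]
\item A short proof of a strengthened form of \cite[Theorem 2]{FS}. The only results it quotes are existence and uniqueness for Lipschitz differential equations, and Gr\"onwall's inequality.
\item A refinement in which the number of distinct affine functions is linear, rather than exponential, in $n$.
\end{enumerate}
The notation for simulation in \cite{FS} has an inconsistency that any proof must resolve; Remark~\ref{rem:precision} explains how our statement covers both resolutions. The separate result of \cite{FS} on system identification is not treated here.

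\subsection{Related Work}

The closest works are \cite{FS} and its preliminary version \cite{FSS}, which obtains a larger architecture, also by interpolating over cubes. We know of no other proof of the theorem. We keep their division into two steps, and our Step 1 is their Gr\"onwall argument in condensed form. The TLL architecture comes from \cite{AReN} and is based on the lattice representation theorem in \cite{TM}; we need the architecture, but not that theorem.

Formula \eqref{eq:envelope} goes back to McShane \cite{McShane} and Whitney \cite{Whitney}, and its use for approximation is well established. Such envelopes are used to approximate predictive controllers in \cite{CFM}, and they are realized by ReLU networks in \cite[Section 3.1]{BJK} and \cite{HGK}. Nearest to our Step 2, Luo and Fan \cite[Theorem 4.2]{LF} prove that linear-min-max networks are universal approximators by taking maxima of pyramids with $2n$ faces; see also \cite{EF}. Thus we claim no novelty for the approximant. What we add is that it replaces the entire interpolation and representation argument of \cite{FS}, while staying within the size bound of \cite{FS} in every dimension.

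\section{Preliminaries}

\subsection{Notation}

Throughout, $\|\cdot\|$ is the max-norm, and all Lipschitz constants refer to it, as in \cite{FS}. The standard basis of $\R^n$ is $e_1,\dots,e_n$. For a vector-valued function $g$, we write $g_j$ for its $j^{\text{th}}$ component and $\|g\|_X\triangleq\sup_{x\in X}\|g(x)\|$. The \textbf{extent} $\ext(X)$ of a compact set is the least side length of an axis-parallel cube containing it.

\subsection{Dynamical Model}

The following definitions are those of \cite{FS}, less the parts that we do not need (connectedness of $X$ and the class of open-loop inputs).

\begin{definition}[Control System]
A \textbf{Lipschitz control system} $\Sigma$ consists of a compact set $X\subset\R^n$ with non-empty interior, a compact set $U\subset\R^m$, and a vector field $f$ such that
\begin{equation}\label{eq:lip}
\|f(x,u)-f(x',u')\|\le K_x\|x-x'\|+K_u\|u-u'\|
\end{equation}
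for all $x,x'\in\R^n$ and $u,u'\in\R^m$. Given a Lipschitz controller $\Psi:\R^n\to\R^m$, the \textbf{trajectory} $\zeta_{x\Psi}:[0,\infty)\to\R^n$ is the unique solution of $\dot z=f(z,\Psi(z))$, $z(0)=x$.
\end{definition}

As in \cite[Lemma 1]{FS}, the approximating controller may take values anywhere in $\R^m$; see also Remark~\ref{rem:box}.

\begin{definition}[$\delta,\tau$ Positive Invariance]
Let $\core_\delta(X)$ be the set of points of $X$ at distance at least $\delta$ from its boundary. A controller $\Psi$ is \textbf{$\delta,\tau$ positively invariant} if both $X$ and $\core_\delta(X)$ are forward invariant under its trajectories, and $\zeta_{x\Psi}(\tau)\in\core_\delta(X)$ for all $x\in X$.
\end{definition}

\begin{definition}[$\tau$-sampled Transition System]
Suppose $\zeta_{x\Psi}(\tau)\in X$ for all $x\in X$. Then $S_\tau(\Sigma_\Psi)$ is the transition system with state set $X$ and transitions $x\to\zeta_{x\Psi}(\tau)$.
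\end{definition}

We omit input labels from transitions, because abstract disturbance simulation does not compare them.

\subsection{ReLU Neural Network Architectures}\label{sec:tll}

\begin{definition}[TLL \cite{AReN}]
A \textbf{TLL of size $(N,M)$} is a function
\begin{equation}\label{eq:tll}
x\mapsto\max_{1\le k\le M}\ \min_{i\in s_k}\ \ell_i(x),
\end{equation}
where $\ell_1,\dots,\ell_N:\R^n\to\R$ are affine, and $s_1,\dots,s_M$ are non-empty subsets of $\{1,\dots,N\}$.
\end{definition}

The \textbf{TLL architecture} of size $(N,M)$ evaluates \eqref{eq:tll} literally. It computes the $\ell_i$, routes them (with repetitions) to $M$ minimum units with $N$ inputs each, and outputs the maximum of the results. The units are binary trees of the gates
\begin{align*}
\max\{a,b\}&=a_+-(-a)_++(b-a)_+,\\
\min\{a,b\}&=-\max\{-a,-b\},
\end{align*}
where $a_+\triangleq\max\{a,0\}$ is the ReLU. The \textbf{$m$-fold parallel} architecture has one such network for each output. Repeating an $\ell_i$ or an $s_k$ does not change \eqref{eq:tll}, so $N$ and $M$ can always be increased.

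In \cite{FS} an architecture is described by its \textbf{size $N$} alone. Following \cite{AReN}, $M$ is then a bound on the number of strict orderings that the values of $N$ affine functions can take. We use only that this gives $M\ge N$, which holds because each of $N$ tangents to a parabola is the largest somewhere.

\section{Problem Formulation}

\subsection{Abstract Disturbance Simulation}

A specification is itself a transition system. To meet it robustly is to be simulated by it even when the end point of every transition is perturbed.

\begin{definition}[Abstract Disturbance Simulation]\label{def:ads}
Let $S$ and $T$ be transition systems whose state sets $X_S$ and $X_T$ lie in a common metric space with metric $d$. Let $\delta\ge0$ and $\epsilon\in[0,\infty]$. The \textbf{perturbed system} $S^\delta$ has state set $X_S$, and it has a transition $x\to x'$ whenever $S$ has a transition $x\to x''$ with $d(x',x'')\le\delta$.

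We write $S\preceq^{\epsilon}_{\AD_\delta}T$ if some $R\subseteq X_S\times X_T$ satisfies:
\begin{enumerate}
\item $d(x,y)\le\epsilon$ on $R$;
\item each $x\in X_S$ is related to some $y\in X_T$; and
\item if $(x,y)\in R$ and $x\to x'$ in $S^\delta$, then $T$ has a transition $y\to y'$ with $(x',y')\in R$.
\end{enumerate}
We call $\delta$ the \textbf{disturbance} and $\epsilon$ the \textbf{precision}. On $X$, the metric is always that of the max-norm.
\end{definition}

\begin{remark}\label{rem:precision}
There is no separate precision in \cite{FS}, whose Definition 13 sets $\epsilon=\delta$. However, \cite[Remark 1]{FS} treats $\preceq_{\AD_0}$ as plain simulation, and treats $S\preceq_{\AD_\delta}T$ as equivalent to $S^\delta\preceq_{\AD_0}T$. The proof in \cite{FS} relies on this equivalence, which requires the same precision on both sides.

We therefore carry an arbitrary $\epsilon$ from hypothesis to conclusion. With $\epsilon=\delta$, the hypothesis is exactly as defined in \cite{FS}, and the conclusion is a simulation. With $\epsilon=0$, the hypothesis is $S^\delta\preceq_{\AD_0}\Sspec$, and the conclusion is exactly as defined in \cite{FS}. Reading the theorem as a passage from precision $\delta$ to precision $0$ would make it false, for NNs and all other controllers alike; see the Appendix.
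\end{remark}

\subsection{Controller Architecture Problem}

\begin{problem}\label{prob:main}
Fix $\delta,\tau,K>0$ and $\epsilon\in[0,\infty]$, a Lipschitz control system $\Sigma$, and a specification $\Sspec$. Assume that some $K$-Lipschitz, $\delta,\tau$ positively invariant controller $\Psi:\R^n\to U$ satisfies
\begin{equation}\label{eq:hyp}
S_\tau(\Sigma_\Psi)\preceq^{\epsilon}_{\AD_\delta}\Sspec .
\end{equation}
Without knowing $\Psi$, find a ReLU architecture that realizes, for some choice of weights, a controller $\Upsilon$ with
\begin{equation}\label{eq:concl}
S_\tau(\Sigma_\Upsilon)\preceq^{\epsilon}_{\AD_0}\Sspec .
\end{equation}
\end{problem}

\section{ReLU Architectures for Nonlinear Control}

\begin{theorem}[Assured Controller Architecture]\label{thm:main}
In the setting of Problem~\ref{prob:main}, let $\mu>0$ satisfy
\begin{equation}\label{eq:mu}
K_u\,\mu\,\tau\,e^{(K_x+K_uK)\tau}<\delta,
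\end{equation}
and put $q\triangleq\lceil K\ext(X)/\mu\rceil$.
\begin{enumerate}[{\itshape i)}]
\item The $m$-fold parallel TLL architecture of size $(2nq^n,q^n)$ solves Problem~\ref{prob:main}.
\item For any $0<\eta\le\mu/(3K)$, so does the $m$-fold parallel TLL architecture of any size
\begin{equation}\label{eq:size}
N\ge\left\lceil\frac{\ext(X)}{\eta}+2\right\rceil^n .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 2 of \cite{FS}, in which $K$ is called $K_{\mathrm{cont}}$, is part \emph{ii)} under three further restrictions. It multiplies the right side of \eqref{eq:size} by $n!$; it requires $X$ to contain a covering grid of spacing $\eta$; and it assumes \eqref{eq:mu} with $2K$ in place of $K$.\footnote{The interpolant in \cite{FS} is shown to be $3K$-Lipschitz, so the argument there actually calls for $3K$ in the exponent. The present proof covers the stated constant.}
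\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

\begin{enumerate}[{Step }1)]
\item \emph{A nearby controller acts as a disturbance.} Any $K$-Lipschitz controller within $\mu$ of $\Psi$ on $X$ meets the specification (Lemma~\ref{lem:step1}).
\item \emph{The envelope is such a controller.} Formula \eqref{eq:envelope} reaches accuracy $\mu$ with $q^n$ samples, each of which costs $2n$ affine functions (Lemma~\ref{lem:step2}).
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}, Step 1: Nearby Controllers Meet the Specification}

\begin{lemma}\label{lem:step1}
Let $\Psi$ be as in Problem~\ref{prob:main}, and let $\mu$ satisfy \eqref{eq:mu}. If $\Upsilon:\R^n\to\R^m$ is $K$-Lipschitz and $\|\Upsilon-\Psi\|_X\le\mu$, then $S_\tau(\Sigma_\Upsilon)$ is well defined and \eqref{eq:concl} holds.
\end{lemma}

\begin{proof}
Fix $x\in X$, and write $y=\zeta_{x\Upsilon}$ and $z=\zeta_{x\Psi}$. Since $z$ stays in $X$, at all times we have
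\begin{align*}
\|\Upsilon(y)-\Psi(z)\|&\le\|\Upsilon(y)-\Upsilon(z)\|+\|\Upsilon(z)-\Psi(z)\|\\
&\le K\|y-z\|+\mu .
\end{align*}
By \eqref{eq:lip}, the gap $g(t)\triangleq\|y(t)-z(t)\|$ therefore satisfies
\[
g(t)\le K_u\mu\tau+(K_x+K_uK)\int_0^t g(s)\,ds,\qquad 0\le t\le\tau .
\]
Gr\"onwall's inequality \cite{Khalil} states that a continuous $g$ with $g(t)\le c+L\int_0^t g$ on $[0,\tau]$, where $L\ge0$, has $g(\tau)\le ce^{L\tau}$. Hence $g(\tau)<\delta$ by \eqref{eq:mu}.

Since $z(\tau)\in\core_\delta(X)$, the open $\delta$-ball about $z(\tau)$ meets $X$ but not its boundary. Being connected, the ball lies in $X$. Thus $y(\tau)\in X$, and $x\to y(\tau)$ is a transition of $S_\tau(\Sigma_\Psi)^\delta$. As $x$ was arbitrary, any relation $R$ that witnesses \eqref{eq:hyp} also witnesses \eqref{eq:concl}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Step 2: TLL Approximation of a Controller}

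\begin{lemma}\label{lem:step2}
Let $\Psi:\R^n\to\R^m$ be $K$-Lipschitz, let $\mu>0$, and put $q=\lceil K\ext(X)/\mu\rceil$. There is a $K$-Lipschitz $\Upsilon:\R^n\to\R^m$ with $\|\Upsilon-\Psi\|_X\le\mu$ whose components are TLLs of size $(2nq^n,q^n)$.
\end{lemma}

\begin{proof}
Enclose $X$ in a cube of side $q\mu/K$, cut this into $q^n$ cubes of side $\mu/K$, and let $P$ be the set of their centers. Define $\Upsilon$ by \eqref{eq:envelope}. With $V\triangleq\{\pm Ke_1,\dots,\pm Ke_n\}$, that formula reads
\begin{equation}\label{eq:lattice}
\Upsilon_j(x)=\max_{p\in P}\ \min_{v\in V}\ \big(\Psi_j(p)+v\cdot(x-p)\big).
\end{equation}
This is a TLL of size $(2nq^n,q^n)$. It is $K$-Lipschitz, because each of its affine functions is, and minima and maxima preserve this property.

For all $x$ and $p$, the Lipschitz inequality for $\Psi_j$ gives
\[
\Psi_j(x)-2K\|x-p\|\le\Psi_j(p)-K\|x-p\|\le\Psi_j(x).
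\]
Take the maximum over $p\in P$. Every $x\in X$ is within $\mu/(2K)$ of some center, so
\begin{equation}\label{eq:sandwich}
\Psi_j-\mu\le\Upsilon_j\ \text{ on }X,\qquad \Upsilon_j\le\Psi_j\ \text{ on }\R^n .
\end{equation}
In particular, $\|\Upsilon-\Psi\|_X\le\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Applying Lemma~\ref{lem:step1} to the controller from Lemma~\ref{lem:step2} proves \emph{i)}. For \emph{ii)}, we have $2n\le2^n$ and $q<\ext(X)/(3\eta)+1$, whence
\begin{equation}\label{eq:count}
q^n<2nq^n\le(2q)^n<\left(\frac{\ext(X)}{\eta}+2\right)^n\le N .
\end{equation}
By Section~\ref{sec:tll}, the same controller is therefore realized by the architecture of size $N$.
\end{proof}

\begin{remark}\label{rem:box}
If $U$ is a box $\prod_j[\underline u_j,\overline u_j]$, the network can also be made to take all of its values in $U$. Replace $\Upsilon_j$ by $\max\{\underline u_j,\Upsilon_j\}$. This function is still $K$-Lipschitz and still satisfies \eqref{eq:sandwich}, so it lies between $\underline u_j$ and $\Psi_j\le\overline u_j$. It needs one more affine function and one more minimum unit, and the strict inequalities in \eqref{eq:count} leave room for both in part \emph{ii)}.
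\end{remark}

\section{Extension: ReLU Architectures with Few Affine Functions}

The error in \eqref{eq:sandwich} is one-sided, so half of the allowed error is unused. We can spend it on rounding the biases in \eqref{eq:lattice}, much as function values are rounded in classical entropy estimates \cite{KT}. Different minimum units then share their affine functions.

\begin{proposition}\label{prop:few}
Lemma~\ref{lem:step2}, and hence Theorem~\ref{thm:main}~i), also holds with the size $\big(2n(2q-1),\,q^n\big)$.
\end{proposition}

\begin{proof}
Fix $j$. The affine functions in \eqref{eq:lattice} are $v\cdot x+b_{p,v}$, where $b_{p,v}\triangleq\Psi_j(p)-v\cdot p$. Replace each $b_{p,v}$ by $\mu\lceil b_{p,v}/\mu\rceil$. Every affine function rises by an amount in $[0,\mu]$, and hence so does $\Upsilon_j$ at each point. By \eqref{eq:sandwich}, the error on $X$ is still at most $\mu$. The slopes are unchanged, so the new function is $K$-Lipschitz.

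For each of the $2n$ slopes $v$, the map $p\mapsto b_{p,v}$ is $2K$-Lipschitz, and $P$ has diameter $(q-1)\mu/K$. The numbers $b_{p,v}/\mu$ thus lie in an interval of length $2q-2$, and their ceilings take at most $2q-1$ values.
\end{proof}

\section{Conclusion}

We have proved the controller architecture theorem of \cite{FS} by choosing an approximant that is a TLL from the outset. We close with two observations about its size.

First, the proof of Lemma~\ref{lem:step2} uses only that every point of $X$ is within $\mu/(2K)$ of $P$. In Theorem~\ref{thm:main}~\emph{i)}, therefore, $q^n$ can be replaced by the covering number of $X$ at that radius, which can be much smaller when $X$ is thin.

Second, Proposition~\ref{prop:few} reduces the number of affine functions but keeps all $q^n$ minimum units, so the network as a whole remains exponential in $n$. It would be useful to identify properties of the dynamics or the specification under which most of these units can be discarded.

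\appendix[Why the Precision Must Be Kept]

This example supports Remark~\ref{rem:precision} and is not used in the proof. Take $X=U=[-1,1]$, $f(x,u)=-x+u$, $\Psi=0$, $\delta=\frac12$ and $\tau=1$. Then $\zeta_{x\Psi}(t)=xe^{-t}$ and $\core_\delta(X)=[-\frac12,\frac12]$, so $\Psi$ is $\delta,\tau$ positively invariant.

Let $\Sspec$ have the two states $\pm\frac12$ and all four transitions. The relation $|x-y|\le\frac12$ witnesses \eqref{eq:hyp} with $\epsilon=\delta$. On the other hand, conditions 1) and 2) of Definition~\ref{def:ads} with $\epsilon=0$ would force $X\subseteq\{\pm\frac12\}$. Hence no controller attains precision $0$.

\end{document}
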